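# THE PRICE OF DOMINATING THE MAXIMUM LIKELIHOOD ESTIMATOR OF A NORMAL MEAN IN A CONVEX SET

Claude

*Autonomous unpublished manuscript*

Suppose that the mean of an $n$-dimensional normal vector with identity covariance lies in a closed convex set, and let $\rho$ be the minimax risk under squared error loss. The maximum risk of the maximum likelihood estimator (MLE) can exceed $\rho$ by a factor that grows like a power of $n$. We show that for every such set, $n\ge2$, there is an admissible estimator whose risk is nowhere larger than that of the MLE and nowhere larger than $(\sqrt\rho+C\sqrt{\log n})^2$, where $C$ is an absolute constant. Thus one can dominate the MLE and be asymptotically minimax, with the exact constant, whenever $\rho/\log n\to\infty$. Examples show that neither this condition nor the order $\sqrt{\log n}$ can be improved.

**1. Introduction.** An estimator of a restricted normal mean is commonly judged in two ways: by its maximum risk, and by whether it improves everywhere on the MLE. Casella and Strawderman (1981) met both standards for a mean in $[-m,m]$ with $m<1$, where the minimax estimator $m\tanh(mx)$ dominates the MLE. For wider intervals their computations show the two risk functions crossing. The minimax estimator is unique, so the two standards are then in conflict. We ask how serious this conflict can be, for an arbitrary convex restriction in any dimension.

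Marchand and Perron (2001, 2002) showed that there is no conflict for a ball of radius at most $\sqrt n$. Results on the inadmissibility of the MLE, such as those of Charras and van Eeden (1991) and Shao and Strawderman (1996), do not say how close to minimax a dominating estimator can be on a general set. Neykov (2022) determined the minimax risk $\rho$ of a bounded convex set up to constant factors, with an estimator that is not known to dominate the MLE.

The MLE itself can miss the minimax risk by a factor of order $\sqrt n$ (Chatterjee, 2014; see also Zhang, 2013). Prasadan and Neykov (2024) bound its maximum risk by $\sqrt{n\rho}$, up to logarithmic factors. There is also reason to think that the defect is hard to remove without doing harm elsewhere, since no estimator improves on the MLE everywhere by more than an absolute constant factor (Chatterjee, 2014; Chen, Guntuboyina and Zhang, 2017).

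We show that nearly all of the defect can be removed. Let $\rho^*$ be the least maximum risk among estimators that are everywhere at least as good as the MLE. For every nonempty closed convex subset of $\mathbb R^n$, $n\ge 2$, we prove
$$\rho\le\rho^*\le\rho+C\sqrt{\rho\log n}+C\log n. \tag{1.1}$$
For large $n$ we also construct sets with $\rho^*\ge\rho+\frac1{10}\log n$ and with $\rho$ near any prescribed integer between $1$ and $n/2$. It follows that the worst possible value of $\rho^*/\rho$ has exact order $\log n$.

Minimizing one risk criterion subject to a bound on another goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983). The difficulty here is that the bound allows no excess over the MLE, however small. We move the MLE toward a nearly minimax estimator in a way that increases the loss only with very small probability. To pay for this rare event, we show that the MLE can be improved by at least a fixed power of $1/n$ wherever its risk is appreciably above $\rho$, at no cost elsewhere.

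Section 2 fixes notation. Section 3 establishes the small improvement, Section 4 proves (1.1), and Section 5 gives the examples.

**2. Notation.** Let $X\sim N(\theta,I_n)$, where $\theta$ belongs to a nonempty closed convex set $K\subset\mathbb R^n$. The risk of an estimator $\delta$ is $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. The MLE $u(x)$ is the point of $K$ nearest to $x$. We say that $\delta$ *dominates* $u$ if $R(\theta,\delta)\le R(\theta,u)$ for all $\theta\in K$; strict inequality is not required. Put
$$\rho=\rho(K)=\inf_\delta\sup_{\theta\in K}R(\theta,\delta),\qquad \rho^*=\rho^*(K)=\inf_{\delta\text{ dominates }u}\ \sup_{\theta\in K}R(\theta,\delta).$$
The letter $C$ denotes an absolute constant that may change from line to line. "For large $n$" means for all $n$ above an absolute constant. The letters $Z,W,W'$ denote independent standard normal vectors.

Write $q(x)=x-u(x)$. For $\eta\in K$,
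$$\langle q(x),u(x)-\eta\rangle\ge0,\qquad |q(x)|^2+|u(x)-\eta|^2\le|x-\eta|^2. \tag{2.1}$$
In particular $R(\theta,u)\le n$ and $\rho\le n$. Both $u$ and $q$ are 1-Lipschitz, and $u$ is the gradient of a convex function. Hence the Jacobian $J$ of $u$ exists and is symmetric almost everywhere, with
$$0\le J(x)\le I,\qquad J(x)q(x)=0. \tag{2.2}$$
The last identity holds because $u(x+tq(x))=u(x)$ for $t\ge-1$.

If the covariance is $\sigma^2I$ with $\sigma\ge1$, then the minimax risk $\rho_\sigma$ over $K$ satisfies
$$\rho_\sigma\le\sigma^2\rho. \tag{2.3}$$
To see this, translate so that $0\in K$, note that $\theta/\sigma\in K$, and use $\sigma\delta(X/\sigma)$.

For a prior $\mu$, let $\delta_\mu$ be the posterior mean. We use the following standard form of the minimax theorem.

LEMMA 2.1. *Let $b$ be a real function on $K$. Suppose that $\int R(\theta,\delta_\mu)\,d\mu\le\int b\,d\mu$ for every finitely supported prior $\mu$ on $K$. Then some admissible estimator has $R(\theta,\delta)\le b(\theta)$ for all $\theta\in K$.*

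PROOF. Fix $\theta_0\in K$. For $\theta\in K$ and $\varepsilon>0$, let $S(\theta,\varepsilon)$ be the set of $\delta\in L^2(P_{\theta_0};\mathbb R^n)$ with $R(\theta,\delta)\le b(\theta)+\varepsilon$. These sets are convex, and closed by Fatou's lemma, so they are weakly closed. The set $S(\theta_0,1)$ is weakly compact.

For finite $F\subset K$, the vectors in $\mathbb R^F$ lying above some risk vector form a convex set. If this set omitted $(b(\theta)+\varepsilon)_{\theta\in F}$, a separating hyperplane would give a prior violating the hypothesis. Thus the sets $S(\theta,\varepsilon)$ have the finite intersection property, and their intersection $S$ is nonempty.

The closed convex set $S$ has a unique element $\delta$ minimizing $R(\theta_0,\cdot)$. Any estimator everywhere as good as $\delta$ belongs to $S$ and is also a minimizer, so it equals $\delta$ almost everywhere. □

**3. Improving the MLE where its risk exceeds the minimax risk.** The purpose of this section is Theorem 3.1, which rests on two lemmas. The first shows that if $u$ is close to an affine projection near one point of $K$, then the risk of $u$ is controlled even at distant points. The second shows that $u$ must be close to such a projection if it is locally almost Bayes.

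Fix $\tau>0$ with $\frac12\le\tau^2\le1$. For $a\in\mathbb R^n$ and $X=a+\tau Z$, define
$$\bar u=Eu(X),\qquad V(a)=E|u(X)-\bar u|^2,\qquad \kappa(a)=E\langle q(X),u(X)-\bar u\rangle .$$
Since $\bar u\in K$, the integrand defining $\kappa(a)$ is nonnegative.

LEMMA 3.1. (i) *If $0\le\omega<1$ and $X'=a+\tau(\omega Z+\sqrt{1-\omega^2}\,W')$, then*
$$E\langle q(X'),u(X')-u(X)\rangle\ge(1-\omega)^2\kappa(a).$$

(ii) *If $\operatorname{dist}(a,K)\le\frac14$ and $\kappa(a)\le\frac1{16}$, then for every $\theta\in K$,*
$$R(\theta,u)\le V(a)/\tau^2+Cn\sqrt{\kappa(a)}\,\big(|\theta-a|+\sqrt n\big).$$

PROOF. Put $\kappa=\kappa(a)$, $M=EJ(X)$ and $\bar q=a-\bar u$. Expansion in Hermite polynomials of $Z$ gives
$$u(X)=\bar u+\tau MZ+U,\qquad q(X)=\bar q+\tau(I-M)Z-U,$$
where $U=\sum_{k\ge2}U_k$ and $U_k$ is the component of degree $k$. Let $e_k=E|U_k|^2$; all sums over $k$ start at $2$. The Hermite expansion of the squared gradient gives
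$$\tau^2E\operatorname{tr}J^2=\tau^2\operatorname{tr}M^2+\sum ke_k.$$
By (2.2), therefore,
$$e_*:=\tau^2\operatorname{tr}(M-M^2)-\sum ke_k=\tau^2E\operatorname{tr}(J-J^2)\ge0 .$$
Components of degree $k$ evaluated at $X$ and at $X'$ have correlation $\omega^k$. Hence
$$\begin{aligned}E\langle q(X'),u(X')-u(X)\rangle&=(1-\omega)\tau^2\operatorname{tr}(M-M^2)-\sum(1-\omega^k)e_k\\&=(1-\omega)\Big[e_*+\sum_k e_k\sum_{j=1}^{k-1}(1-\omega^j)\Big].\end{aligned}$$
At $\omega=0$ this reads $\kappa=e_*+\sum(k-1)e_k$. Since $1-\omega^j\ge1-\omega$, part (i) follows. We also obtain
$$E|U|^2\le\kappa,\qquad \tau^2E\operatorname{tr}(J-M)^2=\sum ke_k\le2\kappa. \tag{3.1}$$

For part (ii), apply (2.1) with $\eta=u(a)$:
$$0\le E\langle q(X),u(X)-u(a)\rangle=\kappa+\langle\bar q,q(a)-\bar q\rangle .$$
Thus $|\bar q|\le|q(a)|+\sqrt\kappa\le\frac12\le\tau$. By (2.2), $M\bar q=-E[(J-M)(q(X)-\bar q)]$. Since $E|q(X)-\bar q|^2\le\tau^2n$, (3.1) gives $|M\bar q|\le\sqrt{2n\kappa}$.

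Let $\eta\in K$ and $w=\eta-\bar u$. By (2.1), $\langle q(X),w\rangle\le\langle q(X),u(X)-\bar u\rangle$. Substituting the expansion of $q(X)$ on the left, we get
$$\langle\bar q+\tau Z,(I-M)w\rangle\le\langle q(X),u(X)-\bar u\rangle+(|M\bar q|+|U|)\,|w| .$$
The right side is nonnegative. The left side is normal with standard deviation $\tau|(I-M)w|$, and its mean is at least minus that standard deviation. Taking expectations of positive parts yields
$$|(I-M)(\eta-\bar u)|\le C\sqrt{n\kappa}\,(1+|\eta-\bar u|)\qquad\text{for all }\eta\in K. \tag{3.2}$$

Finally, put $H=u(\theta+Z)-\theta$. By (2.1), $|H|\le|Z|$ and
$$|H|^2\le\langle Z,H\rangle\le\tfrac12|MZ|^2+\tfrac12|H|^2+|Z|\,|(I-M)H| .$$
Apply (3.2) at $\theta$ and at $\theta+H$, and use $|a-\bar u|\le\frac12$. This gives
$$|(I-M)H|\le C\sqrt{n\kappa}\,(1+|\theta-a|+|Z|).$$
Since $E|MZ|^2=\operatorname{tr}M^2\le V(a)/\tau^2$, part (ii) follows on taking expectations. □

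To localize a prior we condition on a much noisier observation. This keeps the diameter of $K$ out of the bounds. Let $\theta$ have a finitely supported prior $\mu$, let $X\sim N(\theta,I)$ given $\theta$, and set $Y=X+n^2W$ with $W$ independent of $(\theta,X)$. Write $E^y$ for expectation given $Y=y$, and put
$$\Delta(y)^2=E^y|\delta_\mu(X)-u(X)|^2 .$$

LEMMA 3.2. *There is an absolute constant $C_0$ such that the following holds for large $n$. If $\theta_0\in K$, $|y-\theta_0|\le3n^{5/2}$ and $\Delta(y)\le n^{-60}$, then $R(\theta_0,u)\le\rho+C_0$.*

PROOF. Write $\Delta=\Delta(y)$. Given $\theta$ and $Y=y$, we may represent $X$ as $a+\tau Z$, where
$$\tau^2=\frac{n^4}{1+n^4},\qquad a=\tau^2\theta+(1-\tau^2)y,\qquad a-\theta=\frac{y-a}{n^4}.$$
Also $E(\theta\mid X,Y)=\delta_\mu(X)$. So for any square integrable random vector $g$ that is a function of $X$ and of further independent noise,
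$$\big|E^y\langle u(X)-\theta,g\rangle\big|\le\Delta\,(E^y|g|^2)^{1/2}. \tag{3.3}$$
We shall find a value of $a$ to which Lemma 3.1(ii) applies.

*The location of $a$.* Let $D^2=E^y|a-\theta_0|^2$, and take $g=X-\theta_0$ in (3.3). Since $\langle q(X),X-\theta_0\rangle\ge0$,
$$\begin{aligned}-\Delta(D+\sqrt n)&\le E^y\langle X-\theta,X-\theta_0\rangle\\&=\tau^2n+n^{-4}E^y\langle y-a,a-\theta_0\rangle\le n+n^{-4}(3n^{5/2}D-D^2).\end{aligned}$$
Solving this quadratic inequality, and using $a-\theta=(y-a)/n^4$, we find
$$E^y|a-\theta_0|^2\le Cn^5,\qquad E^y|a-\theta|^2\le Cn^{-3}. \tag{3.4}$$

*The size of $V(a)$.* Given $\theta$ and $Y=y$, the vector $(X-(1-\tau^2)y)/\tau^2$ is $N(\theta,\tau^{-2}I)$. In this conditional problem $\delta_\mu(X)$ is still the posterior mean, so its Bayes risk is at most $\rho/\tau^2$ by (2.3). Consequently
$$E^yV(a)\le E^y|u(X)-\theta|^2\le\rho/\tau^2+\Delta^2\le\rho+1. \tag{3.5}$$

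*The size of $\kappa(a)$.* Let $\omega=\sqrt{1-n^{-2}}$ and
$$X''=a+\tau(Z+W'/n),\qquad X'=a+\tau(\omega Z+W'/n).$$
The vector $X''=X+\tau W'/n$ may be used in (3.3), while $X'$ is the vector of Lemma 3.1(i). We pass from $X$ to $X''$ to $X'$ by two changes of measure, each conditional on $\theta$ and $y$. If $F\ge0$ and $\Lambda=dQ/dP$, two applications of the Cauchy–Schwarz inequality give
$$E_QF\le(E_PF)^{1/2}(E_PF^2)^{1/4}(E_P\Lambda^4)^{1/4}. \tag{3.6}$$
For the law of $X''$ relative to that of $X$, we have $\Lambda\le\exp(|Z|^2/(2n^2))$. For the law of $(X,X')$ relative to that of $(X,X'')$, we have
$$E_P(\Lambda^4\mid Z)=\exp\big(6n^2(1-\omega)^2|Z|^2\big)\le\exp(6|Z|^2/n^2).$$
In both cases $E_P\Lambda^4\le C$ for large $n$.

Define
$$F_1(x)=\langle q(x),u(x)-\theta\rangle,\qquad F_2(x,x')=\langle q(x'),u(x')-u(x)\rangle .$$
By (2.1), $0\le F_1(x)\le|x-\theta|^2$ and $0\le F_2(x,x')\le|x'-\theta|\,|x'-x|$. So in both uses of (3.6), $(E_PF^2)^{1/2}\le C(n+|a-\theta|^2)$. By (3.4) the $E^y$-expectation of this bound is at most $Cn$.

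Taking $g=q(X)$ in (3.3) gives $E^yF_1(X)\le C\sqrt n\,\Delta$. Apply (3.6), and average over $\theta$ using the Cauchy–Schwarz inequality, to get $E^yF_1(X'')\le Cn\Delta^{1/2}$. Next, taking $g=q(X'')$ in (3.3),
$$E^yF_2(X,X'')=E^yF_1(X'')-E^y\langle q(X''),u(X)-\theta\rangle\le Cn\Delta^{1/2}.$$
A second use of (3.6), averaged in the same way, gives $E^yF_2(X,X')\le Cn\Delta^{1/4}$. Since $1-\omega\ge1/(2n^2)$, Lemma 3.1(i) shows that for large $n$
$$E^y\kappa(a)\le Cn^5\Delta^{1/4}\le n^{-9}. \tag{3.7}$$

*The choice of $a$.* By (3.4), (3.5) and (3.7), some value of $\theta$, with its corresponding $a$, satisfies
$$V(a)+n^9\kappa(a)+n^{-5}|a-\theta_0|^2+n^3|a-\theta|^2\le\rho+C\le2n .$$
For this $a$ we have $V(a)\le\rho+C$, $\kappa(a)\le2n^{-8}$, $|a-\theta_0|\le2n^3$ and $\operatorname{dist}(a,K)\le2/n$. Lemma 3.1(ii) now gives $R(\theta_0,u)\le(\rho+C)/\tau^2+C\le\rho+C_0$. □

Define
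$$A=\{\theta\in K:R(\theta,u)>\rho+C_0\},\qquad h(\theta)=\exp\big(-\operatorname{dist}(\theta,A)^2/n^4\big),$$
with $h=0$ if $A$ is empty.

THEOREM 3.1. *For large $n$ and every nonempty closed convex $K\subset\mathbb R^n$, there is an estimator $\delta_1$ such that*
$$R(\theta,\delta_1)\le R(\theta,u)-\tfrac12n^{-120}h(\theta)\qquad\text{for all }\theta\in K .$$

PROOF. We may assume that $A$ is nonempty. Let $B=\{y:\operatorname{dist}(y,A)<3n^{5/2}\}$. For $\theta_0\in A$, Markov's inequality gives $P_{\theta_0}(Y\in B)\ge\frac34$. By the Cauchy–Schwarz inequality, for any $\theta$,
$$P_{\theta_0}(Y\in B)^2\le P_\theta(Y\in B)\exp\big(|\theta-\theta_0|^2/(1+n^4)\big).$$
Hence $P_\theta(Y\in B)\ge\frac12h(\theta)$.

For any finitely supported $\mu$, Lemma 3.2 shows that $\Delta(y)>n^{-60}$ on $B$. Therefore
$$\int\big[R(\theta,u)-R(\theta,\delta_\mu)\big]\,d\mu=E\Delta(Y)^2\ge\tfrac12n^{-120}\int h\,d\mu ,$$
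and Lemma 2.1 completes the proof. □

**4. A dominating estimator that is nearly minimax.** The gain in Theorem 3.1 is tiny, but it allows a large modification of $u$, provided the modification is harmful only with probability smaller than a suitable power of $1/n$. Two lemmas construct such a modification.

Throughout this section $L\ge1$ and $r=C_1\sqrt{\rho+L}$, where $C_1\ge2$ is an absolute constant chosen in the next proof. The first lemma supplies a nearly minimax estimator with light tails. It uses the local entropy method of Le Cam (1973) and Birgé (1983); see Neykov (2022) for convex sets.

LEMMA 4.1. *Let $X_1\sim N(\theta,\sigma^2I)$ with $1\le\sigma^2\le2$. There is an estimator $p=p(X_1)$ such that, for all $\theta\in K$,*
$$E_\theta|p-\theta|^2\le\sigma^2\rho+C,\qquad P_\theta(|p-\theta|>r)\le e^{-L}.$$

PROOF. Let $\varepsilon^2=8(\rho+1)$ and $b\ge\varepsilon$. Suppose that $m\ge2$ points of $K$ are pairwise at least $b$ apart and lie within $4b$ of a point of $K$. Contracting toward that point, we may assume that $b=\varepsilon$. Fano's inequality then gives
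$$\rho\ge\frac{\varepsilon^2}4\Big(1-\frac{8\varepsilon^2+\log2}{\log m}\Big),$$
so $\log m\le17\varepsilon^2$. In particular, the part of $K$ within $4b$ of any of its points is covered by at most $e^{17\varepsilon^2}$ balls of radius $b$ centered in $K$.

Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $K$. By induction on $j\ge1$, at most $e^{17j\varepsilon^2}$ points of $\mathcal N$ lie within $4^j\varepsilon$ of any point of $K$. Let $\hat\eta$ be a point of $\mathcal N$ nearest to $X_1$, and choose $\eta_0\in\mathcal N$ within $\varepsilon$ of $\theta$. If $\eta\in\mathcal N$ and $|\eta-\theta|=b\ge4\varepsilon$, then
$$P_\theta(\hat\eta=\eta)\le P_\theta\big(2\langle X_1-\theta,\eta-\eta_0\rangle\ge b^2-\varepsilon^2\big)\le e^{-(b-\varepsilon)^2/16}\le e^{-b^2/32}.$$
Summing over the shells $4^{j-1}\varepsilon<b\le4^j\varepsilon$, $j\ge5$, we obtain
$$P_\theta(|\hat\eta-\theta|>t)\le2e^{-t^2/1024}\qquad(t\ge256\varepsilon). \tag{4.1}$$
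Choose $C_1$ so that $r/2\ge256\varepsilon$ and the bound (4.1) at $t=r/2$ is at most $e^{-L}$.

By (2.3), some estimator $\delta_0(X_1)$ has maximum risk at most $\sigma^2\rho+1$. Let $p$ be the projection of $\delta_0$ onto the ball of radius $r/2$ about $\hat\eta$. If that ball contains $\theta$, then $|p-\theta|\le\min(|\delta_0-\theta|,r)$. Otherwise $|p-\theta|\le2|\hat\eta-\theta|$, and by (4.1) this case contributes at most $C$ to the risk. □

We next move $u(X)$ along the segment toward $p$, stopping before the loss could begin to increase. The stopping point is estimated by splitting $X$ into two independent observations, a device familiar from the theory of aggregation (Nemirovski, 2000). The comparison must be with the MLE computed from all of the data, and here the Lipschitz property of $u$ is used.

LEMMA 4.2. *There are randomized estimators $p$ and $\tilde\delta$ with the following properties. For every $\theta\in K$, $E_\theta|p-\theta|^2\le\rho+Cr\sqrt L$, and with $P_\theta$-probability at least $1-6e^{-L}$,*
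$$|\tilde\delta-\theta|^2\le\min\big\{|u(X)-\theta|^2,\ |p-\theta|^2+24r\sqrt L\big\}. \tag{4.2}$$

PROOF. Let $\beta=\sqrt L/r\le\frac12$ and
$$X_1=X+\sqrt{\beta/(1-\beta)}\,W,\qquad X_2=X-\sqrt{(1-\beta)/\beta}\,W .$$
These vectors are independent, with mean $\theta$ and covariances $I/(1-\beta)$ and $I/\beta$. Let $p=p(X_1)$ be the estimator of Lemma 4.1. Its risk is at most $\rho+2\beta\rho+C\le\rho+Cr\sqrt L$.

The vector $G=\sqrt\beta(X_2-\theta)$ is standard normal and independent of $X_1$, and
$$X=(1-\beta)X_1+\beta\theta+\sqrt\beta\,G .$$
For $\eta\in\mathbb R^n$ define
$$m(\eta)=E\big[u\big((1-\beta)X_1+\beta\eta+\sqrt\beta\,W'\big)\mid X_1\big],$$
and put
$$d=u(X)-p,\qquad\bar d=m(\theta)-p,\qquad\hat d=m(p)-p .$$
Then $\bar d=E_\theta(d\mid X_1)$, the vector $\hat d$ is a known function of $X_1$, and $|\hat d-\bar d|\le\beta|p-\theta|$. Given $X_1$, the vector $d$ is a $\sqrt\beta$-Lipschitz function of $G$.

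Let $\ell=\sqrt{2L}$. A real 1-Lipschitz function of $G$ exceeds its mean by more than $\ell$ with probability at most $e^{-L}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). Apply this conditionally on $X_1$, noting that $|\bar d|\le E_\theta(|d|\mid X_1)$, and use Lemma 4.1. With probability at least $1-6e^{-L}$, all of the following hold:
$$\begin{aligned}|p-\theta|&\le r,&\qquad|\langle X_2-\theta,\hat d\rangle|&\le\ell|\hat d|/\sqrt\beta,\\ |\bar d|&\le|d|+\ell\sqrt\beta,&\qquad|\langle\theta-p,d-\bar d\rangle|&\le\ell\sqrt\beta\,|\theta-p|.\end{aligned} \tag{4.3}$$

Let $c=\langle\theta-p,d\rangle$, and estimate it by $\hat c=\langle X_2-p,\hat d\rangle$. We have
$$\hat c-c=\langle X_2-\theta,\hat d\rangle+\langle\theta-p,\hat d-\bar d\rangle+\langle\theta-p,\bar d-d\rangle .$$
So (4.3) implies $|\hat c-c|\le\gamma$, where
$$\gamma=\ell|d|/\sqrt\beta+(\ell+r\sqrt\beta)^2$$
is observable. Let $\lambda$ be the point of $[0,1]$ nearest to $(\hat c+\gamma)/|d|^2$, and set $\tilde\delta=p+\lambda d$. If $d=0$, take $\tilde\delta=p$, for which (4.2) is trivial.

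Assume (4.3) and $d\ne0$. The loss is
$$|\tilde\delta-\theta|^2=|p-\theta|^2-2\lambda c+\lambda^2|d|^2,$$
which is increasing in $\lambda$ for $\lambda\ge c/|d|^2$. Either $\lambda=1$ or $c/|d|^2\le\lambda<1$. In both cases the loss is at most its value at $\lambda=1$, namely $|u(X)-\theta|^2$.

The second bound in (4.2) is trivial if $\lambda=0$. If $\lambda>0$, then $\lambda|d|^2\le c+2\gamma$, and so
$$|\tilde\delta-\theta|^2-|p-\theta|^2\le4\lambda\gamma-\lambda^2|d|^2\le4\ell^2/\beta+4(\ell+r\sqrt\beta)^2\le24r\sqrt L.\qquad\square$$

Combining $\tilde\delta$ with the estimator of Theorem 3.1 gives the main result.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $X\sim N(\theta,I_n)$. Then there is an admissible estimator $\delta$ such that, for all $\theta\in K$,*
$$R(\theta,\delta)\le\min\Big\{R(\theta,u),\ \rho(K)+C\sqrt{\rho(K)\log n}+C\log n\Big\}. \tag{4.4}$$

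PROOF. By Lemma 2.1 it is enough to find any estimator satisfying (4.4). If $n$ is below an absolute constant, or if $A$ is empty, then $u$ will do. So let $n$ be large and $A$ nonempty, and take $L=250\log n$.

Define
$$\delta_2=\begin{cases}\tilde\delta&\text{if }\operatorname{dist}(X,A)\le n\text{ and }|\tilde\delta-u(X)|\le n,\\u(X)&\text{otherwise.}\end{cases}$$
Fix $\theta\in K$ and write $X=\theta+Z$. Let $\mathcal E$ be the event that (4.2) holds and $|Z|\le n/2$. For large $n$, $P_\theta(\mathcal E^c)\le7n^{-250}$.

On $\mathcal E$ the loss of $\delta_2$ is at most that of $u$. In every case $|\delta_2-\theta|\le|Z|+n$. Moreover $\delta_2=u(X)$ unless $\operatorname{dist}(\theta,A)\le|Z|+n$, and the indicator of the latter event is at most $h(\theta)\exp((|Z|+n)^2/n^4)$. By the Cauchy–Schwarz inequality,
$$R(\theta,\delta_2)-R(\theta,u)\le h(\theta)\,E\Big[1_{\mathcal E^c}(|Z|+n)^2e^{(|Z|+n)^2/n^4}\Big]\le Cn^{-123}h(\theta). \tag{4.5}$$

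Now suppose that $\theta\in A$. On $\mathcal E$ we have $\operatorname{dist}(X,A)\le n$ and $|\tilde\delta-u(X)|\le2|u(X)-\theta|\le n$, so $\delta_2=\tilde\delta$. The event $\mathcal E^c$ contributes at most $Cn^{-123}$ to the risk. Lemma 4.2 therefore gives
$$R(\theta,\delta_2)\le\rho+Cr\sqrt L\qquad(\theta\in A). \tag{4.6}$$

With $\delta_1$ from Theorem 3.1, set
$$\delta(X)=\Big(1-\frac1n\Big)E(\delta_2\mid X)+\frac1n\,\delta_1(X),$$
where the conditional expectation averages out the randomization. By convexity of the loss and (4.5), for all $\theta\in K$ and large $n$,
$$R(\theta,\delta)-R(\theta,u)\le\big(Cn^{-123}-\tfrac12n^{-121}\big)h(\theta)\le0 .$$
For $\theta\notin A$ this also gives $R(\theta,\delta)\le\rho+C_0$. For $\theta\in A$, (4.6) and $R(\theta,\delta_1)\le n$ give $R(\theta,\delta)\le\rho+Cr\sqrt L+1$. Since $r\sqrt L\le C(\sqrt{\rho\log n}+\log n)$, we have proved (4.4). □

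REMARK. Because $\delta$ is admissible, its risk is strictly below that of $u$ at some point whenever $u$ is inadmissible. The theorem is an existence result, and we make no claim that $\delta$ is easy to compute.

As an application, consider regression at $n$ fixed design points, with normal errors of known, fixed variance. Suppose that the possible vectors of function values form a closed convex set, and measure loss by average squared error at the design points. If the minimax risk is of larger order than $(\log n)/n$, then some estimator dominates constrained least squares at every sample size and has maximum risk $1+o(1)$ times the minimax risk. This covers every such problem with minimax rate $n^{-\alpha}$, $\alpha<1$, whether or not least squares attains that rate.

**5. Necessity of the logarithm.** Long thin sets can give the MLE a large bias, as in the examples of Zhang (2013) and Prasadan and Neykov (2024). We choose the shape so that the biased estimator is almost Bayes against a normal prior. Any dominating estimator must then imitate it far into the tail of that prior.

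For a large integer $N$, let $b=\log N$, $w(t)=(b^2-t^2)/(2\sqrt N)$, and
$$K_N=\{(t,z)\in\mathbb R\times\mathbb R^N:\ |t|\le b,\ |z|\le w(t)\}.$$
This set is compact, and it is convex because $w$ is concave.

LEMMA 5.1. *For large $N$ and $|t|\le b/2$, the MLE for $K_N$ has risk at most $(1+t^2)/4+N^{-1/3}$ at the point $(t,0)$.*

PROOF. Write the observation as $(x,\xi)$, and suppose that $|x|\le b$ and $|\xi|\ge1$. For large $N$ we have $w\le1$, so the first coordinate $\hat t$ of the MLE minimizes $(x-s)^2+(|\xi|-w(s))^2$ over $|s|\le b$. The derivative is negative at $-b$ and positive at $b$. Hence it vanishes at $\hat t$, which gives
$$\hat t=\frac x{1+\zeta},\qquad\zeta=\frac{|\xi|-w(\hat t)}{\sqrt N}\ge0 .$$
Thus $|\hat t-x/2|\le b\,\big(\big||\xi|/\sqrt N-1\big|+b^2/N\big)$, and $E(|\xi|/\sqrt N-1)^2\le2/N$.

The excluded event has probability at most $N^{-2}$ for large $N$, and on it $|\hat t-x/2|\le b+|x|$. The remaining coordinates of the MLE always have norm at most $b^2/\sqrt N$. It follows that
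$$E|u(x,\xi)-(x/2,0)|^2\le Cb^4/N .$$
The estimator $(x/2,0)$ has risk $(1+t^2)/4$, so Minkowski's inequality finishes the proof. □

LEMMA 5.2. *Let $g$ be a possibly randomized estimator of $t$ based on $x\sim N(t,1)$. Suppose that its risk is at most $(1+t^2)/4+2N^{-1/3}$ for $|t|\le b/2$. Then, for large $N$, its risk at $t_0=\sqrt{(\log N)/2}$ is at least $\frac18\log N-1$.*

PROOF. We may truncate $g$ to $[-b,b]$. Under the prior $t\sim N(0,1)$ the Bayes rule is $x/2$. The excess Bayes risk of $g$ is therefore
$$E(g-x/2)^2\le2N^{-1/3}+E\big[(b+|t|)^21_{\{|t|>b/2\}}\big]\le3N^{-1/3},$$
where $x\sim N(0,2)$ marginally. The density of $N(t_0,1)$ is at most $\sqrt2e^{t_0^2/2}=\sqrt2N^{1/4}$ times that of $N(0,2)$. Hence $E_{t_0}(g-x/2)^2\le5N^{-1/12}$. Since $E_{t_0}(x/2-t_0)^2\ge\frac18\log N$, the result follows from Minkowski's inequality. □

We also need the van Trees inequality (Gill and Levit, 1995) in the following form. If $t$ has density $m^{-1}\cos^2(\pi t/(2m))$ on $[-m,m]$, then any possibly randomized estimator based on $x\sim N(t,1)$ has average risk at least
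$$(1+\pi^2/m^2)^{-1}. \tag{5.1}$$

THEOREM 5.1. *For large $n$ and every integer $1\le k\le n/2$, there is a compact convex $K\subset\mathbb R^n$ with*
$$|\rho(K)-k|\le\tfrac12,\qquad\rho^*(K)\ge\rho(K)+\tfrac1{10}\log n .$$

PROOF. Let $N=n-k$ and $K=K_N\times[-n,n]^{k-1}$, with points written $(t,z,v)$. Estimating $z$ by zero, and $t$ and $v$ by their observations, shows that $\rho(K)\le k+b^4/N$. Applying (5.1) to $t$ and to each coordinate of $v$ shows that $\rho(K)\ge k-\pi^2/b^2-\pi^2/n$. This proves the first assertion.

Let $\delta$ dominate $u$. Set $z=0$, and give the coordinates of $v$ independent priors as in (5.1) with $m=n$. Let $\bar R(t)$ be the risk of $\delta$ averaged over $v$. The first coordinate of $\delta$ is then a randomized estimator of $t$ based on the first observation; call its risk $R_1(t)$.

The MLE acts separately on the two factors of $K$. So by (5.1) and Lemma 5.1, for $|t|\le b/2$,
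$$R_1(t)+k-1-\pi^2/n\le\bar R(t)\le(1+t^2)/4+N^{-1/3}+k-1 .$$
Thus Lemma 5.2 applies to $R_1$, and
$$\bar R(t_0)\ge k-3+\tfrac18\log(n/2)\ge\rho(K)+\tfrac1{10}\log n$$
for large $n$. □

COROLLARY 5.1. *As $n\to\infty$, with suprema over closed convex $K\subset\mathbb R^n$ having more than one point,*
$$\sup_K\frac{\rho^*(K)}{\rho(K)}\asymp\log n,\qquad\sup_K\Big(\sqrt{\rho^*(K)}-\sqrt{\rho(K)}\Big)\asymp\sqrt{\log n}.$$
*If $K_n\subset\mathbb R^n$ are closed convex sets with $\rho(K_n)/\log n\to\infty$, then $\rho^*(K_n)/\rho(K_n)\to1$. On the other hand, for any positive integers $k_n=O(\log n)$, there are such sets with $|\rho(K_n)-k_n|\le\frac12$ for all sufficiently large $n$ and $\liminf\rho^*(K_n)/\rho(K_n)>1$.*

PROOF. The lower bounds and the last assertion follow from Theorem 5.1, with $k=1$ and $k=k_n$ respectively. The rest follows from Theorem 4.1, once the ratio has been bounded for small $\rho$. Let $D$ be the diameter of $K$. If $D>1$, then (5.1), applied along a segment of length one, bounds $\rho$ below by a positive absolute constant. If $D\le1$, then (5.1) gives $\rho\ge D^2/C$, while $\rho^*\le\sup_\theta R(\theta,u)\le D^2$. □

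When $\rho$ is much larger than $\log n$, and at most $n/2$, these results place the largest possible difference $\rho^*-\rho$ between the orders $\log n$ and $\sqrt{\rho\log n}$. We have not determined its exact order in that range.
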